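\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\lct}{\operatorname{lct}}
\newcommand{\diag}{\operatorname{diag}}

\title{Same Filter, More Layers: Learning Coefficients of\\ Convolutional Networks Beyond Fisher Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Redundant layers are nearly free for a fully connected linear network: its Bayesian learning coefficient stays bounded as depth grows. We show that this fails for convolutional networks, and we determine the rate. On $d$-dimensional signals, every weight setting of a depth-$L$ linear convolutional network that computes a nonzero map has local learning coefficient at least $L^{d/(d+1)}/(8d(d+1))$, for all widths and strides and all filter sides at least two. The bound extends to analytic activations and skip connections when the linearization is nondegenerate. The exponent is optimal: for a fixed nonzero teacher, fixed width, unit stride and a fixed filter side of at least three, the learning coefficient of the linear model is $\Theta(L^{d/(d+1)})$. For one-dimensional, single-channel, unit-stride linear networks we compute the coefficient and its multiplicity exactly at every weight setting. The growth comes from directions that the Fisher information does not see. Among the implementations of the identity by a deep three-tap network, the one with the smallest Fisher rank has the largest learning coefficient.
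\end{abstract}

\section{Introduction}

Take a convolutional network that fits its target exactly, and insert a hundred layers that copy their input. No prediction changes. The new layers can still be perturbed, however, and a Bayesian learner pays for every perturbation that the data must rule out. How large is that payment?

It is measured by the \emph{learning coefficient} $\lambda$: with $N$ samples, the expected Bayes generalization error is $\lambda/N+o(1/N)$ \citep{watanabe2009}. For fully connected linear networks, $\lambda$ is known exactly and is bounded in the depth \citep{aoyagi2024,lehalleur2024}. For ReLU convolutional networks with skip connections, the free energy has an upper bound that does not grow with redundant layers \citep{nagayasu2023}. To our knowledge, the dependence on depth has remained open for convolutional networks with local filters and analytic activations, even linear ones. In the example above, the Fisher rank gives a lower bound that is constant in the depth, and counting parameters gives an upper bound that is linear in it. We close this gap for linear networks and prove the same lower bound for nonlinear ones.

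We interpret our results in the framework of L\v{z}i\v{c}a\v{r} \citep{lzicar2026}. It holds the predictions fixed, compares \emph{implementation charts} through them, and splits each chart into active directions and directions that are protected at first order. That paper computes the active part for shared mechanisms. In a convolutional network all layers can share the active directions of a single layer, and we compute what the protected directions then contribute.

\paragraph{A running example.}
Write a three-tap filter as a polynomial of degree at most two. Stacking layers multiplies the polynomials, and the centered identity at depth $L$ is $z^L$. One implementation uses the filter $z$ in every layer. Another replaces $j$ of these filters by $1$ and $j$ others by $z^2$, so that left and right shifts cancel. The first has Fisher rank $3$ and local coefficient $L/2+1$. The second has Fisher rank $5$, and for the best $j$ its coefficient is $\sqrt{2L}+O(1)$. Section~\ref{sec:identity} derives these values.

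\paragraph{Main contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{An exact formula from shared roots.} Theorem~\ref{thm:exact} gives the local coefficient and its multiplicity at every weight setting of a one-dimensional, single-channel, unit-stride linear network, for all depths and filter sizes.
\item \textbf{A lower bound for every mechanism.} Theorem~\ref{thm:lower} shows that no choice of widths, strides or weights computing a nonzero map avoids a coefficient of order $L^{d/(d+1)}$. Proposition~\ref{prop:nonlinear} transfers this to nonlinear and residual networks.
\item \textbf{The depth law.} Theorem~\ref{thm:depth} gives a matching upper bound for linear networks, in every dimension and for any fixed number of channels.
\end{itemize}

\paragraph{Why this exponent?}
Perturb each layer so that taps at distance $i$ from a corner of its filter have size $\epsilon^{i/m}$. This costs about $L/m$ in the exponent of the volume. End-to-end errors at distance $m$ or more are then automatically $O(\epsilon)$, and about $m^d$ nearer errors remain to be cancelled. The sum $L/m+m^d$ is smallest at $m\approx L^{1/(d+1)}$. The proofs show that the cancellation can be done with real weights and that no other strategy improves the order.

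\section{Convolutional mechanisms and their local losses}
\label{sec:setup}

Signals are indexed by $\Z^d$, with $d\ge1$. Layer $l$ maps $c_{l-1}$ channels to $c_l$ channels. It has stride $s_l\ge1$ and a filter of side $k_l+1\ge2$:
\[
 (W_l\star x)(p)=\sum_{\alpha\in\{0,\dots,k_l\}^d}W_{l,\alpha}\,x(s_lp+\alpha),
 \qquad W_l(z)=\sum_\alpha W_{l,\alpha}z^\alpha .
\]
The parameter $\theta$ lists the real matrices $W_{l,\alpha}$. The output of the linear network at the origin is $f_\theta(x)=\sum_\gamma T_{\theta,\gamma}x(\gamma)$, where
\begin{equation}
 T_\theta(z)=W_L(z^{S_L})\cdots W_1(z^{S_1}),\qquad S_l=s_1\cdots s_{l-1},
\end{equation}
and $z^S=(z_1^S,\dots,z_d^S)$. We consider regression with unit Gaussian noise. The input on the receptive field has a compactly supported law, whose density is bounded below by a positive constant near $0$. The KL loss relative to a weight setting $\theta^*$ is
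\[
 K(\theta)=\tfrac12\,\mathbb E\,|f_\theta(x)-f_{\theta^*}(x)|^2 .
\]
For linear networks $K\asymp|T_\theta-T^*|^2$, where $T^*=T_{\theta^*}$ and $|\cdot|$ is any norm on coefficients. Here $\asymp$ means equality up to positive constant factors.

\begin{definition}[Threshold and local learning coefficient]
Let $F\not\equiv0$ be a real analytic map with $F(\theta^*)=0$. There is a pair $(\rho,\nu)$ such that, for every small enough neighborhood $U$ of $\theta^*$,
\[
 \Vol\{\theta\in U:|F(\theta)|\le\epsilon\}\asymp\epsilon^{\rho}\log^{\nu-1}(1/\epsilon)\qquad(\epsilon\to0);
\]
see \citep{watanabe2009,lin2017}. We call $\rho=\rho(F)$ the \emph{threshold} and $\nu$ its \emph{multiplicity}. The \emph{local learning coefficient} (LLC) is $\lambda(\theta^*)=\rho(K)$ \citep{lau2025}. If $K\asymp|F|^2$, it equals $\rho(F)/2$ and has the same multiplicity. For a holomorphic $F$, the complex threshold $\lct(F)$ is half the threshold computed in real coordinates.
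\end{definition}

We use five standard rules. The first two follow directly from the definition.
\begin{enumerate}[label=(T\arabic*),leftmargin=*,itemsep=1pt]
\item The pair $(\rho,\nu)$ is unchanged by analytic coordinate changes, by unused variables, and by changing the generators of the ideal of $F$. If $|F|\le C|G|$, then $\rho(F)\le\rho(G)$.
\item If $F$ and $G$ use disjoint variables, then $\rho$ and $\nu-1$ are additive for the map $(F,G)$.
\item A real polynomial map satisfies $\rho(F)\ge\lct(F)$, where the right side refers to its complexification. Both are minima over the divisors of one log resolution defined over $\R$, and the real minimum uses a subset of those divisors \citep{saito2007}.
\item Restricting $F$ to a complex affine subspace through the base point, on which $F\not\equiv0$, cannot increase $\lct$ \citep{demailly2001}.
\item If $F^\tau(t)$ is polynomial in $(\tau,t)$, $F^\tau(0)=0$ and $F^0\not\equiv0$, then $\liminf_{\tau\to0}\lct(F^\tau)\ge\lct(F^0)$ at $t=0$ \citep{demailly2001}.
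\end{enumerate}
The last two rules are used only over $\C$.

\section{Measuring protected directions: a graded volume lemma}
\label{sec:graded}

A loss of Fisher rank $q$ can be written locally as $|u|^2+h(v)$, and then $\lambda=q/2+\lambda(h)$. The normal form in \citep{lzicar2026} evaluates $\lambda(h)$ by one rescaling when $h$ is a sum of powers of separate variables. Our protected directions are coupled, so several rescalings compete.

Let $\F$ be $\R$ or $\C$, and put $\beta=\dim_\R\F$. Give the coordinates of $\F^n$ positive integer weights with sum $D$.

\begin{lemma}[Graded volume lemma]
\label{lem:graded}
Let $1\le r\le r'$, and for $r\le j\le r'$ let $f_j$ be a weighted homogeneous polynomial of weight $j$ on $\F^n$. Suppose that, for each $t\ne0$, there is a least index $m(t)$ with $f_{m(t)}(t)\ne0$, and that the differentials $df_j$ with $r\le j<m(t)$ are linearly independent at $t$. Put $M=\max_{t\ne0}m(t)$. Then $(f_r,\dots,f_{r'})$ has threshold
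\[
 \beta\min_{r\le m\le M}\frac{D+\binom{m-r+1}{2}}{m}
\]
at the origin. The multiplicity is the number of minimizing integers $m$, which is one or two.
\end{lemma}

\paragraph{How to read the lemma.}
The integer $m$ selects the scale $\epsilon^{1/m}$. Reaching that scale costs $D/m$, and each equation of weight $j<m$ costs a further $1-j/m$. Scales with $m>M$ are unavailable, because the equations of lower weight then have no nonzero solution.

\begin{proof}[Proof sketch]
Cut the unit ball into weighted dyadic shells. On each shell, the equations that can be small serve as coordinates. The volumes of the shells then form a piecewise geometric series, which Appendix~\ref{app:graded} sums.
\end{proof}

\section{Exact coefficients from shared roots}
\label{sec:exact}

In this section $d=1$, and all widths and strides equal one. Regard $W_l$ as a binary form of degree $k_l$. A nonzero filter then has exactly $k_l$ roots in $\C\cup\{\infty\}$, where $\infty$ has multiplicity $k_l-\deg W_l$ and counts as real.

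\begin{definition}[Cost of a shared root]
For a nonzero vector $a=(a_1,\dots,a_L)$ of nonnegative integers, let $n=\sum_la_l$, let $D=\sum_la_l(a_l+1)/2$, and let $o$ be the number of odd entries. Put
\[
 M_\C=n,\qquad M_\R=\min\{n,\;n-o+2\},\qquad
 \rho_\F(a)=\min_{1\le m\le M_\F}\Big(\frac Dm+\frac{m-1}2\Big).
\]
Let $\nu_\F(a)$ be the number of minimizing integers. It is $2$ if $2D=m(m+1)$ for some integer $1\le m<M_\F$, and $1$ otherwise.
\end{definition}

\begin{theorem}[Local coefficient at every weight setting]
\label{thm:exact}
Suppose $T^*\ne0$. For each root $\xi$ of $T^*$, let $a_\xi$ list its multiplicities in $W_1^*,\dots,W_L^*$. Then
\begin{align}
 \lambda(\theta^*)&=\frac12+\frac12\sum_{\xi\ \mathrm{real}}\rho_\R(a_\xi)+\sum_{\operatorname{Im}\xi>0}\rho_\C(a_\xi),\\
 \nu(\theta^*)&=1+\sum_{\xi\ \mathrm{real}}\big(\nu_\R(a_\xi)-1\big)+\sum_{\operatorname{Im}\xi>0}\big(\nu_\C(a_\xi)-1\big).
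\end{align}
The Fisher rank is $1+\sum_\xi\max_la_{\xi,l}$, summed over all distinct roots.

If $T^*=0$, then $\lambda(\theta^*)=\frac12\min\{k_l+1:W_l^*=0\}$, and $\nu(\theta^*)$ is the number of zero layers attaining this minimum.
\end{theorem}

\begin{proof}[Proof sketch]
Distinct roots give independent local problems. At one root, Newton's identities turn the end-to-end errors into power sums of the root displacements. A Vandermonde determinant verifies the hypotheses of Lemma~\ref{lem:graded}. Over $\R$, each factor of odd degree must keep a real root, and Rolle's theorem then limits how many power sums can vanish. Appendix~\ref{app:exact} contains the proof.
\end{proof}

The rank records only the largest multiplicity of each root. The coefficient depends on all the multiplicities, and at real roots on their parities.

\section{The identity map: centered layers versus cancelling shifts}
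\label{sec:identity}

Let $k_l=2$ for all $l$, let $L\ge2$, and let $T^*=z^L$. Up to order and scalars, every exact implementation has $j$ filters equal to $1$, $j$ equal to $z^2$, and $L-2j$ equal to $z$. At each of the roots $0$ and $\infty$ we have $n=L$, $D=L+j$ and $o=L-2j$.

\begin{corollary}[Smallest rank, largest coefficient]
The implementation with $j$ pairs of shifts has LLC
\[
 \lambda_j=\min_{1\le m\le\min\{L,\,2j+2\}}\Big(\frac{L+j}{m}+\frac m2\Big).
\]
Its Fisher rank is $3$ for $j=0$ and $5$ otherwise. For $L>8$, the value $\lambda_0=L/2+1$ is strictly the largest, while $\min_j\lambda_j=\sqrt{2L}+O(1)$.
\end{corollary}

\begin{proof}
The formula and the ranks follow from Theorem~\ref{thm:exact}. For $j\ge1$ and $L>8$, the choice $m=4$ gives $\lambda_j\le3L/8+2<\lambda_0$. Every $\lambda_j$ is at least $\sqrt{2L}$ by the AM--GM inequality. Taking $j=\lceil\sqrt{L/2}\rceil$ and $m=2j$ gives at most $\sqrt{2L}+3/2$.
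\end{proof}

\begin{table}[htbp]
\centering
\caption{Four implementations of the identity at depth $100$, evaluated from the formula. The minimum over all implementations occurs at $j=6$.}
\begin{tabular}{rrr}
\toprule
Shift pairs $j$ & Half the Fisher rank & LLC\\
\midrule
0 & $3/2$ & $51$\\
1 & $5/2$ & $109/4=27.25$\\
6 & $5/2$ & $102/7\approx14.57$\\
50 & $5/2$ & $589/34\approx17.32$\\
\bottomrule
\end{tabular}
\end{table}

With $N$ samples, the posterior mass near an exact implementation scales as $N^{-\lambda}$, up to logarithms and a common normalization \citep{watanabe2009}. At large depth and large $N$, the posterior therefore favors cancelling shifts over layers that each copy their input.

\section{Can any mechanism hide its depth?}
\label{sec:lower}

With several channels or spatial dimensions, a filter need not factor into roots. Even so, every implementation of a nonzero map contains a chart that degenerates to a product of scalar filters. We now allow all the architectures of Section~\ref{sec:setup}.

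\begin{theorem}[Lower bound for all widths, strides and weights]
\label{thm:lower}
If $T^*\ne0$, then
\begin{equation}
 \lambda(\theta^*)\ge\frac{L^{d/(d+1)}}{8d(d+1)} .
 \label{eq:lower}
\end{equation}
For $d=1$, more precisely,
\begin{equation}
 \lambda(\theta^*)\ge\frac{1+\rho_\C(k_1,\dots,k_L)}2\ge\frac14+\frac12\Big(\sum_lk_l(k_l+1)\Big)^{1/2}.
 \label{eq:lower1}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
Choose a point $\zeta$ with $T^*(\zeta)\ne0$. Perturb each layer by a scalar polynomial times that layer's own value at $\zeta$. To leading order at $\zeta$, these perturbations multiply like scalars. Rules (T3)--(T5) reduce the problem to this scalar product, and Lemma~\ref{lem:graded} bounds its threshold. See Appendix~\ref{app:lower}.
\end{proof}

When all filters have an odd number of taps, the first inequality in \eqref{eq:lower1} is attained. Take one channel, unit strides and $W_l^*=1$ for all $l$. The only root is $\infty$, and $o=0$, so Theorem~\ref{thm:exact} gives equality.

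A nonlinear network has layers
\begin{equation}
 h_l=\sigma_l(W_l\star h_{l-1}+b_l)+R_l\star h_{l-1},\qquad h_0=x,\qquad f_\theta(x)=h_L(0).
 \label{eq:nonlinear}
\end{equation}
Here $\sigma_l$ is real analytic and acts entrywise, and $b_l$ is a trainable bias shared across positions. The fixed skip filter $R_l$ has the same format and stride as $W_l$, and may be zero.

\begin{proposition}[Analytic activations and skip connections]
\label{prop:nonlinear}
Suppose that, at $\theta^*$ and input $x=0$, no activation has zero derivative at its preactivation. Then $\lambda(\theta^*)$ is at least the LLC of the linear network obtained by linearizing each layer at $x=0$. If also $D_xf_{\theta^*}(0)\ne0$, then \eqref{eq:lower} holds, and so does \eqref{eq:lower1} when $d=1$.
\end{proposition}

\begin{proof}[Proof sketch]
By analyticity, the loss controls the error in the input Jacobian. The linearized filters form part of a coordinate system on parameter space. Appendix~\ref{app:nonlinear} proves both claims.
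\end{proof}

The first hypothesis always holds for tanh, sigmoid and softplus. The second depends only on the target function. For these activations the bound therefore holds simultaneously at every exact fit of such a target.

\section{Bayesian complexity as a function of depth}
\label{sec:depth}

Fix $d$, the input and output widths, a hidden width $c\ge1$, and a common filter degree $k\ge2$. Use unit strides. Let $T_0\ne0$ be realizable at some depth $L_0\ge2$. At depth $L\ge L_0$, the teacher can be placed in the receptive field at any offset $\omega\in\{0,\dots,k(L-L_0)\}^d$. Causal and centered placements are special cases. Put
\[
 \Lambda_L=\min\{\lambda(\theta^*):T_{\theta^*}=z^\omega T_0\}.
\]
This is the learning coefficient of the whole model for any positive smooth prior on a closed ball that contains a minimizer in its interior \citep{watanabe2009}.

\begin{theorem}[Depth law]
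\label{thm:depth}
There is a constant $C$, independent of $L$ and $\omega$, such that
\[
 \frac{L^{d/(d+1)}}{8d(d+1)}\le\Lambda_L\le C\,L^{d/(d+1)} .
\]
The upper bound holds at a weight setting whose Fisher rank is bounded independently of $L$.
\end{theorem}

\begin{proof}[Proof sketch]
Fill the extra depth with shifts to corners of the filter box. Products of $O(m^{d+1})$ layers realize every matrix polynomial with constant term $I$, modulo terms of degree at least $m$. This supplies a real solution of the first $O(m^d)$ equations at which their Jacobian has full rank. Rescaling a neighborhood of that solution gives a threshold $O(L/m+m^d)$. Appendix~\ref{app:upper} carries out the construction.
\end{proof}

The coefficient of $1/N$ in the Bayes generalization error thus has order $L^{1/2}$ for sequences, $L^{2/3}$ for images and $L^{3/4}$ for volumes. The assumption $k\ge2$ cannot be dropped. For a single-channel network with $L\ge2$ two-tap filters and $T^*=1$, Theorem~\ref{thm:exact} gives $(L+3)/4$.

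\section{Related work}

\paragraph{Implementation-local geometry.}
L\v{z}i\v{c}a\v{r} \citep{lzicar2026} compares charts through one predictive distribution, counts active dimensions under group sharing, and illustrates with separated normal forms that rank does not determine the LLC. We adopt that viewpoint. Depth dependence and products of local filters are not studied there.

\paragraph{Learning coefficients of networks.}
Aoyagi and Watanabe \citep{aoyagi2005rrr} solved reduced-rank regression. Aoyagi \citep{aoyagi2024} and Pepin Lehalleur and Rim\'anyi \citep{lehalleur2024} treated deep fully connected linear networks. Recent computations cover singular points of fully connected polynomial networks \citep{graziani2026} and two-parameter models \citep{sergeant2026}. The closest result for convolutions is the free-energy upper bound of Nagayasu and Watanabe \citep{nagayasu2023} for ReLU networks. Proposition~\ref{prop:nonlinear} shows that its independence of depth does not carry over to tanh, sigmoid or softplus networks of the form \eqref{eq:nonlinear}.

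\paragraph{Geometry of linear convolutional networks.}
Kohn, Merkh, Mont\'ufar and Trager \citep{kohn2022} and Kohn, Mont\'ufar, Shahverdi and Trager \citep{kohn2024} describe these networks through polynomial factorization and relate critical parameters to common factors. We use their description, and the rank formula in Theorem~\ref{thm:exact} is elementary within it. The thresholds and multiplicities are the new part.

\paragraph{Weighted scaling and thresholds.}
Square-root laws from Vandermonde-type singularities appear, as functions of width, in the analysis of shallow tanh networks \citep{aoyagi2005tanh}. Watanabe \citep{watanabe2026} bounds the coefficient of wide networks by optimizing a scaling exponent, as we do in Appendix~\ref{app:upper}. Over $\C$, a minimum of the kind in Lemma~\ref{lem:graded} is known for cones over smooth complete intersections \citep{chen2024}. Our lemma is an elementary weighted version that keeps track of real points and of the multiplicity. The restriction and semicontinuity rules are taken from Demailly and Koll\'ar \citep{demailly2001}.

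\section{Limitations}

The exact formula requires one spatial dimension, one channel and unit stride. For other widths and dimensions we determine the order in $L$, but not the leading constant. For strided or nonlinear networks we prove only lower bounds, and the true growth may be faster. ReLU is not analytic and is not covered.

The input must fill the receptive field. On a fixed finite image, a linear model has a function space of bounded dimension, so its coefficient cannot grow indefinitely. Finally, a learning coefficient describes the limit of many samples at a fixed depth. Our results do not say how many samples that limit requires.

\section{Conclusion}

Convolutional layers that leave the predictions unchanged still add Bayesian complexity. For linear networks with a fixed teacher the total has order $L^{d/(d+1)}$, and it is attained where the Fisher rank stays bounded. In the one-dimensional single-channel case, the complexity of every implementation can be read from how its layers share roots. An exact formula for several channels remains open.

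\appendix

\section{Proof of the graded volume lemma}
\label{app:graded}

Let $e_i$ be the weight of $t_i$. Put $\delta_Rt=(R^{e_i}t_i)_i$, $\|t\|=\max_i|t_i|^{1/e_i}$ and $A=\{1/2\le\|t\|\le1\}$. The shells $\delta_RA$ with $R=1,\frac12,\frac14,\dots$ cover the punctured unit ball and overlap in null sets. The part of $\{\max_j|f_j|\le\epsilon\}$ in $\delta_RA$ has volume $R^{\beta D}v(R)$, where
\[
 v(R)=\Vol\{t\in A:|f_j(t)|\le\eta_j\text{ for all }j\},\qquad\eta_j=\epsilon R^{-j}.
\]
Note that $\eta_j$ is nondecreasing in $j$. Put $P(R)=\prod_{j=r}^{M-1}\min(1,\eta_j)^\beta$. The constants below do not depend on $R$ or $\epsilon$.

\paragraph{Upper bound on a shell.}
Near a point $t\in A$ with $m(t)=m$, the function $|f_m|$ is bounded below, and $f_r,\dots,f_{m-1}$ are part of a system of $\F$-valued coordinates. Cover $A$ by finitely many relatively compact charts of this kind, and let $\eta_-\in(0,1)$ be a common lower bound for the corresponding $|f_m|$. A chart of index $m$ contributes nothing to $v(R)$ unless $\eta_m\ge\eta_-$. In that case $\eta_j\ge\eta_-$ for all $j\ge m$, and the chart contributes
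\[
 O\Big(\prod_{r\le j<m}\min(1,\eta_j)^\beta\Big)=O(P(R)).
\]
Hence $v(R)=O(P(R))$, and $v(R)=0$ if $\eta_M<\eta_-$.

\paragraph{Lower bound on a shell.}
Since $m(t)$ is invariant under dilation, some interior point of $A$ has $m(t)=M$. The functions $f_r,\dots,f_{M-1}$ vanish there and are part of a coordinate system. Let $\eta_+>1$ bound every $|f_j|$ on $A$. If $\eta_M\ge\eta_+$, the conditions with $j\ge M$ hold automatically, so $v(R)$ is at least a constant times $P(R)$.

\paragraph{Summation.}
Only boundedly many dyadic $R$ satisfy $\eta_-\le\eta_M\le\eta_+$, and $R^{\beta D}P(R)$ changes by a bounded factor when $R$ is halved. Writing $R=\epsilon^s$, the total volume is therefore comparable to
\[
 \sum_{R^M\le\epsilon}R^{\beta D}P(R)=\sum_{s\ge1/M}\epsilon^{\beta\psi(s)},
 \qquad\psi(s)=Ds+\sum_{j=r}^{M-1}\max(0,1-js).
\]
Here $s$ runs through a progression with step $1/\log_2(1/\epsilon)$. The function $\psi$ is convex and piecewise linear, its slopes are distinct, and its last slope is $D>0$. The endpoint and the breakpoints are the numbers $1/m$ with $r\le m\le M$, and
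\[
 \psi(1/m)=\frac{D+\binom{m-r+1}2}{m}.
\]
On a piece of nonzero slope the sum is geometric, and so is comparable to its largest term. At most one piece is flat. A flat piece exists exactly when two values of $m$ minimize, and it contains $\asymp\log(1/\epsilon)$ equal terms. This proves Lemma~\ref{lem:graded}. \qed

\section{Proof of the exact formula}
\label{app:exact}

\paragraph{Power sums.}
Given $a$, write
\[
 w_l(x)=1+\sum_{i=1}^{a_l}t_{l,i}x^i=\prod_{h=1}^{a_l}(1-\chi_{l,h}x),\qquad p_j(t)=\sum_{l,h}\chi_{l,h}^j ,
\]
with $t\in\F^n$ and $\chi_{l,h}\in\C$. Give $t_{l,i}$ weight $i$, so that the weights sum to $D$. Each $p_j$ is an integer polynomial in $t$, homogeneous of weight $j$.

\begin{lemma}[Transversality of power sums]
\label{lem:power}
For every $r\ge1$, the polynomials $p_r,\dots,p_{r+n-1}$ satisfy the hypotheses of Lemma~\ref{lem:graded}. For $r=1$ one has $M=M_\F$.
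\end{lemma}

\begin{proof}
Let $t\ne0$. Let $\chi_1,\dots,\chi_q$ be the distinct nonzero values among the $\chi_{l,h}$, with multiplicities $\mu_i>0$. Then $1\le q\le n$ and $p_j=\sum_i\mu_i\chi_i^j$. The square matrix $(\chi_i^j)$ with $r\le j<r+q$ is invertible, so $m(t)\le r+q-1$.

For each $i$, move one occurrence of $\chi_i$ at unit speed. This defines a complex tangent vector in $t$-space on which $dp_j$ equals $j\chi_i^{j-1}$. For $r\le j<r+q$ these values again form an invertible matrix. Thus $dp_r,\dots,dp_{r+q-1}$ are independent over $\C$, and hence over $\R$ when $t$ is real.

Now let $r=1$. By Newton's identities, $m(t)$ is the order of vanishing of $\prod_lw_l-1$ at $x=0$. It is at most $n$. Over $\C$ the value $n$ is attained by distributing the linear factors of $1-x^n$ among the $w_l$.

Over $\R$, put $m=m(t)$ and consider
\[
 Q(u)=\prod_lu^{a_l}w_l(1/u)=u^n+bu^{n-m}+\text{lower terms},\qquad b\ne0 .
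\]
Each factor of odd degree has a real root, so $Q$ has at least $o$ real roots, counted with multiplicity. By Rolle's theorem its $(n-m)$th derivative has at least $o-(n-m)$. That derivative has the form $b'u^m+b''$ with $b'b''\ne0$, so it has at most two. Hence $m\le n-o+2$, and $M\le M_\R$.

For equality, factor $1-x^{M_\R}$ over $\R$. If $o=0$, it is a product of $n/2$ quadratics. If $o=1$, it is a product of $(n-1)/2$ quadratics and one linear factor. If $o\ge2$, it is a product of $(n-o)/2$ quadratics and two linear factors. Normalize all factors to have constant term $1$. Give $\lfloor a_l/2\rfloor$ quadratics to $w_l$, and give the linear factors to distinct layers with $a_l$ odd. Then $\deg w_l\le a_l$ and $m(t)=M_\R$.
\end{proof}

By Newton's identities, the coefficients of $\prod_lw_l-1$ generate the ideal $(p_1,\dots,p_n)$. Lemmas~\ref{lem:graded} and~\ref{lem:power} therefore show that
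\begin{equation}
 t\mapsto\prod_lw_l-1\quad\text{has threshold }\beta\rho_\F(a)\text{ and multiplicity }\nu_\F(a)\text{ at }0\in\F^n .
 \label{eq:oneroot}
\end{equation}

\paragraph{Separating the roots.}
Suppose $T^*\ne0$. A real rotation of the two homogeneous variables acts invertibly on each space of binary forms and commutes with multiplication. We may therefore assume that $\infty$ is not a root.

Multiplication of pairwise coprime monic polynomials is a local analytic isomorphism, because its Jacobian is, up to sign, the product of their pairwise resultants. So every $W_l$ near $W_l^*$ is uniquely of the form $\gamma_l\prod_\xi Q_{l,\xi}$, where $\gamma_l\ne0$ and $Q_{l,\xi}$ is monic and close to $(z-\xi)^{a_{\xi,l}}$. The filter is real exactly when $\gamma_l$ is real and $Q_{l,\bar\xi}=\overline{Q_{l,\xi}}$. We obtain real analytic coordinates consisting of $\gamma_l$, a real polynomial for each real root, and a complex polynomial for each root with $\operatorname{Im}\xi>0$. The same construction gives coordinates near $T^*$.

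In these coordinates, $\theta\mapsto T_\theta$ is the direct product of $(\gamma_l)_l\mapsto\prod_l\gamma_l$ and the maps $(Q_{l,\xi})_l\mapsto\prod_lQ_{l,\xi}$. The first map is a submersion, with threshold and multiplicity $1$. After setting $u=z-\xi$ and reversing coefficients, each of the others is the map in \eqref{eq:oneroot}. Rules (T1) and (T2) give the stated $\lambda$ and $\nu$.

The differential of \eqref{eq:oneroot} at $0$ has components $\sum_{l:\,a_l\ge i}t_{l,i}$, so its rank over $\F$ is $\max_la_l$. Summing gives the Fisher rank.

\paragraph{The zero function.}
A product of nonzero polynomials is nonzero. By compactness of the unit spheres, $|T_\theta|\asymp\prod_l|W_l|$. Factors with $W_l^*\ne0$ are locally bounded above and below. For the other layers, use polar coordinates with radius $e^{-y_l}$. The sublevel volume becomes a constant times $\Pr(\sum_ly_l\ge\log(1/\epsilon))$, where the $y_l$ are independent exponential variables with rates $k_l+1$. This probability is $\asymp\epsilon^\rho\log^{\nu-1}(1/\epsilon)$, where $\rho$ is the smallest rate and $\nu$ is the number of times it occurs. Theorem~\ref{thm:exact} follows. \qed

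\section{Proof of the lower bound}
\label{app:lower}

By (T3), $2\lambda(\theta^*)\ge\lct(T_\theta-T^*)$. All parameters in this appendix are complex.

\paragraph{A chart in which all layers share their directions.}
Choose $\zeta\in(\R\setminus\{0\})^d$ and a linear functional $\ell$ on matrices with $\ell(T^*(\zeta))=1$. Put $A_l=W_l^*(\zeta^{S_l})$. Then $A_L\cdots A_1=T^*(\zeta)$, so every $A_l$ is nonzero. Put $y=z-\zeta$ and
\[
 y^{(l)}_i=\frac{z_i^{S_l}-\zeta_i^{S_l}}{S_l\zeta_i^{S_l-1}}=y_i\,(1+O(y_i)).
\]
Let $g_l(y)=\sum_\alpha t_{l,\alpha}y^\alpha$, where $\alpha\in\{0,\dots,k_l\}^d$ and the constant term is omitted unless $l=1$. Restrict the parameters to
\[
 W_l(z^{S_l})=W_l^*(z^{S_l})+g_l(y^{(l)})\,A_l .
\]
These are admissible filters, because $y_i^{(l)}$ is affine in $z_i^{S_l}$. The map $t\mapsto\theta$ is affine and injective. Let $F_\gamma(t)$ be the coefficient of $y^\gamma$ in $\ell(T_\theta-T^*)$. By (T4) and (T1), $2\lambda(\theta^*)\ge\lct(F)$.

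\paragraph{Degeneration to a scalar product.}
Give $t_{l,\alpha}$ weight $|\alpha|=\sum_i\alpha_i$. Expand $\ell(T_\theta-T^*)$ in $t$. Its monomials are $\prod_{l\in E}t_{l,\alpha_l}$, for nonempty sets $E$ of layers. The matrix product accompanying such a monomial equals $A_L\cdots A_1$ at $y=0$. The coefficient of the monomial is therefore
\[
 y^{\sum_{l\in E}\alpha_l}\,(1+O(y)).
\]
It follows that every monomial of $F_\gamma$ has weight at most $|\gamma|$, and that the part of weight exactly $|\gamma|$ is the coefficient of $y^\gamma$ in $\prod_l(1+g_l(y))-1$. Hence
\[
 F^\tau_\gamma(t)=\tau^{|\gamma|}F_\gamma\big((\tau^{-|\alpha|}t_{l,\alpha})_{l,\alpha}\big)
\]
is polynomial in $(\tau,t)$, and $F^0$ lists the coefficients of $\prod_l(1+g_l)-1$. For $\tau\ne0$, the map $F^\tau$ differs from $F$ by invertible linear changes of source and target. So $\lct(F^\tau)=\lct(F)$, and (T5) gives $\lct(F)\ge\lct(F^0)$.

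Substitute $1+g_1=(1+t_{1,0})(1+\tilde g_1)$ with $\tilde g_1(0)=0$, and rename $\tilde g_1$ as $g_1$. The ideal of $F^0$ becomes $(t_{1,0})+J$. Here $J$ is generated by the coefficients of $\prod_l(1+g_l)-1$, and now no $g_l$ has a constant term. By (T2),
\begin{equation}
 2\lambda(\theta^*)\ge1+\lct(J).
 \label{eq:J}
\end{equation}
For $d=1$, \eqref{eq:oneroot} gives $\lct(J)=\rho_\C(k_1,\dots,k_L)$. Since $D/m+m/2\ge\sqrt{2D}$, this proves \eqref{eq:lower1}.

\paragraph{General dimension.}
If $L<d$, then \eqref{eq:lower} follows from $\lambda\ge1/2$. Otherwise let $r\ge1$ be the largest integer with $r^2H\le L$, where $H=\binom{r+d-1}{d-1}$.

Powers of linear forms span the forms of any given degree. Choose linear forms $u_1(y),\dots,u_H(y)$ whose $r$th powers are a basis in degree $r$. Their $j$th powers are independent for every $j\ge r$: differentiate a relation $j-r$ times in a direction on which no $u_i$ vanishes.

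Select $H$ disjoint groups of $r^2$ layers. Restrict to $g_l=-t_lu_i(y)$ for $l$ in group $i$, and to $g_l=0$ for all other layers. Write $t^{(i)}$ for the variables of group $i$. The restricted ideal contains every coefficient of the formal series
\[
 \log\prod_l(1+g_l)=-\sum_{j\ge1}\frac1j\sum_{i=1}^Hp_j(t^{(i)})\,u_i(y)^j,
\]
where $p_j$ is the ordinary power sum. By independence, it contains $p_j(t^{(i)})$ for all $i$ and all $j\ge r$.

Apply Lemmas~\ref{lem:graded} and~\ref{lem:power} over $\C$ with $a=(1,\dots,1)$ of length $r^2$, and write $m=r+e$. The power sums of one group have complex threshold at least
\[
 \min_{e\ge0}\frac{r^2+e^2/2}{r+e}\ge\frac r2,
\]
because $r^2-re+e^2\ge0$. The groups use disjoint variables. Rules (T4), (T1) and (T2) give $\lct(J)\ge Hr/2$.

Finally, maximality of $r$ gives
\[
 L<(r+1)^2\binom{r+d}{d-1}=(r+1)(r+d)H\le2(d+1)r^2H .
\]
Also $H\ge r^{d-1}/(d-1)!$, so $r^{d+1}\le(d-1)!\,L$ and $r\le dL^{1/(d+1)}$. Therefore $Hr\ge L^{d/(d+1)}/(2d(d+1))$. With \eqref{eq:J}, this proves \eqref{eq:lower}. \qed

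\section{Proof of the nonlinear extension}
\label{app:nonlinear}

\paragraph{The loss controls the input Jacobian.}
Put $F(x,\theta)=f_\theta(x)-f_{\theta^*}(x)$ and $G(\theta)=D_xF(0,\theta)$. Let $B$ be a closed ball about $x=0$ on which the input density is bounded below. Then $K$ is at least a constant times the analytic function $\tilde K(\theta)=\int_B|F(x,\theta)|^2\,dx$.

We claim that $|G|^2\le C\tilde K$ near $\theta^*$, with Euclidean norms. If not, $(\theta^*,0)$ lies in the closure of the semianalytic set $\{(\theta,\eta):\tilde K(\theta)<\eta|G(\theta)|^2\}$. The curve selection lemma \citep{lojasiewicz1965} says that any point in the closure of a semianalytic set is the endpoint of an analytic arc in that set. We thus obtain an analytic arc $\theta(s)$ from $\theta^*$ along which $G\ne0$ for $s>0$ and $\tilde K/|G|^2\to0$.

Write $F(x,\theta(s))=s^q\tilde F(x,s)$, where $\tilde F$ is analytic near $B\times\{0\}$ and $\tilde F(\cdot,0)\not\equiv0$. Then $\tilde K(\theta(s))\asymp s^{2q}$, while $G(\theta(s))=O(s^q)$. This contradiction proves the claim. By (T1), $\lambda(\theta^*)\ge\rho(G)/2$.

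\paragraph{The linearized filters are coordinates.}
At $x=0$, each $h_l$ is a constant signal $\bar h_l$. Its preactivation $v_l$ satisfies
\[
 v_l=W_l(\mathbf1)\bar h_{l-1}+b_l,\qquad\bar h_l=\sigma_l(v_l)+R_l(\mathbf1)\bar h_{l-1},\qquad\bar h_0=0 .
\]
Solving for $b_l$ shows that $(W_l,v_l)_l$ are analytic coordinates. The linearization of layer $l$ is the convolution with filter
\[
 V_l=R_l+\diag(\sigma_l'(v_l))\,W_l .
\]
The diagonal matrix is invertible near $\theta^*$, so $(V_l,v_l)_l$ are also analytic coordinates. By the chain rule, $G$ lists the coefficients of $V_L(z^{S_L})\cdots V_1(z^{S_1})$ minus their values at $\theta^*$. It does not involve the $v_l$. Thus $\rho(G)/2$ is the LLC of the linear network at $(V_l^*)_l$. That network computes $D_xf_{\theta^*}(0)$, so Theorem~\ref{thm:lower} applies when this map is nonzero. \qed

\section{Proof of the depth law}
\label{app:upper}

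The lower bound is Theorem~\ref{thm:lower}. For the upper bound we first treat a block of identity layers.

For $m\ge2$, let $\mathcal N_m$ be the multiplicative group of real $c\times c$ matrix polynomials with constant term $I$, modulo terms of total degree at least $m$. It is an affine space of dimension $\kappa\le c^2m^d$.

\begin{lemma}[Generation by short filters]
\label{lem:generate}
Every element of $\mathcal N_m$ is a product of $c^2m^{d+1}$ real matrix polynomials with constant term $I$ and total degree at most two.
\end{lemma}

\begin{proof}
The matrices $E_{ii}$ and $E_{ii}+E_{ij}$ for $i\ne j$ form a basis of $\R^{c\times c}$ consisting of idempotents. Let $P$ be one of them, let $u(z)$ be a real linear form, and let $s\in\R$. Factor $1+sx^j=\prod_hq_h(x)$ into at most $j$ real polynomials of degree at most two with $q_h(0)=1$. Since $P^2=P$,
\begin{equation}
 I+s\,u(z)^jP=\prod_h\big(I-P+q_h(u(z))P\big).
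 \label{eq:elementary}
\end{equation}

Suppose a product $X$ agrees with a target $Y\in\mathcal N_m$ in all degrees below $j$, where $1\le j<m$. Then $X^{-1}Y=I+Z+\text{higher terms}$, with $Z$ homogeneous of degree $j$. Write $Z$ as a sum of $c^2\binom{j+d-1}{d-1}$ terms of the form $s\,u^jP$. Multiplying $X$ on the right by the corresponding elements \eqref{eq:elementary} gives agreement through degree $j$.

Start from $X=I$ and repeat for $j=1,\dots,m-1$. There are at most $m^d$ monomials of degree below $m$, so at most $c^2m^{d+1}$ factors are used. Pad the product with copies of $I$.
\end{proof}

\begin{lemma}[A block of identity layers]
\label{lem:block}
For $B$ layers of width $c$ and degree $k\ge2$, the map $W_B\cdots W_1-I$ has threshold at most $C(c,k,d)\,B^{d/(d+1)}$ at $W_1=\dots=W_B=I$.
\end{lemma}

\begin{proof}
Put $m=\lfloor(B/(2c^2))^{1/(d+1)}\rfloor$. If $m<2$, then $B$ is bounded in terms of $c$ and $d$, and by (T1) the threshold is at most the number of parameters. Assume $m\ge2$.

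Put $G_0=I$, $G_l=W_l(0)\cdots W_1(0)$ and $U_l=G_l^{-1}W_lG_{l-1}$. Then $U_l(0)=I$, the pairs $(G_l,U_l)$ are analytic coordinates, and $W_B\cdots W_1=G_BU_B\cdots U_1$. By (T1) and (T2), the threshold is $c^2+\rho(\Phi)$, where $\Phi(U)=U_B\cdots U_1-I$. Let $\Phi_{<m}$ be the part of $\Phi$ of total degree below $m$.

Since $k\ge2$, the factors in Lemma~\ref{lem:generate} are admissible filters. So the product of the first $c^2m^{d+1}$ layers maps onto $\mathcal N_m$. By Sard's theorem this map is a submersion at some point, with value $Y$, say. Choose the next $c^2m^{d+1}$ layers to have product $Y^{-1}$ in $\mathcal N_m$, and set the rest equal to $I$. This gives a real point $U^0$ at which $\Phi_{<m}$ vanishes and is a submersion.

In a fixed bounded neighborhood of $U^0$, the set $\mathcal E_\epsilon=\{|\Phi_{<m}|\le\epsilon\}$ therefore has volume at least a constant times $\epsilon^\kappa$. Apply the dilation $U_l(z)\mapsto U_l(Rz)$ with $R=\epsilon^{1/m}$. It multiplies volume by $R^D$, where
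\[
 D=Bc^2\sum_{\alpha\in\{0,\dots,k\}^d}|\alpha|=\tfrac12Bc^2dk(k+1)^d .
\]
It multiplies the coefficient of $z^\gamma$ in $\Phi$ by $R^{|\gamma|}$. On the image of $\mathcal E_\epsilon$, the coefficients with $|\gamma|<m$ are $O(\epsilon)$ by construction, and the others are $O(R^m)=O(\epsilon)$. The image shrinks to $(I,\dots,I)$ as $\epsilon\to0$. Hence
\[
 \rho(\Phi)\le\kappa+\frac Dm\le c^2m^d+\frac{Bc^2dk(k+1)^d}{2m}=O\big(B^{d/(d+1)}\big).\qedhere
\]
\end{proof}

\paragraph{Assembling the network.}
Write $\omega$ as a sum of $L-L_0$ vectors $\omega_l\in\{0,\dots,k\}^d$. In each coordinate use copies of $k$, at most one remainder, and zeros. Then all but at most $d$ of the $\omega_l$ are corners of the box. Insert the layers $z^{\omega_l}I$ after the first layer of a depth-$L_0$ realization of $T_0$. The inserted layers commute, so those with the same corner can be placed consecutively. The resulting $\theta^*$ computes $z^\omega T_0$. It has at most $2^d$ corner blocks and at most $L_0+d$ other layers.

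Reversing all filters of a block in suitable coordinates turns it into a block of identity layers. Lemma~\ref{lem:block} therefore bounds the threshold of the error in each block product. Near $\theta^*$, the quantity $|T_\theta-T^*|$ is at most a constant times the sum of these block errors and of $|W_l-W_l^*|$ over the other layers. These errors use disjoint variables, and each of the other layers contributes its number of parameters. By (T1) and (T2),
\[
 2\lambda(\theta^*)\le2^dC(c,k,d)\,L^{d/(d+1)}+O(1),
\]
uniformly in $\omega$.

Within one block, the first-order change of the product is a fixed monomial times the sum of the layer perturbations. Each block therefore contributes at most $c^2(k+1)^d$ active directions, and the Fisher rank at $\theta^*$ is bounded independently of $L$. This completes the proof of Theorem~\ref{thm:depth}. \qed

\end{document}
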